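# DEPTH-INDEPENDENT ERROR BOUNDS FOR GRAPH-COUPLED NEURAL LAYERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graph-coupled neural layers unroll a primal-dual method whose edge responses are computed approximately. The existing perturbation bound for the LEGO layer adds the radial residuals of all $T$ updates, so residuals of size $R$ give an error of order $TR$. We show that the error is bounded independently of depth. The implemented and exact unrolled outputs differ by $O(D^{1/3}R^{2/3})$, where $D$ bounds the scaled dual field. The exponent $2/3$ is optimal, even for the projected Newton routine used in LEGO. At finite depth, we replace the sum of the residuals by their Euclidean norm and determine the best constant when the primal step does not exceed the anchor scale. We also bound the distance to the variational solution. Vanishing residuals suffice for convergence, and persistent residuals leave an error of worst-case order $R\sqrt{1+\log(D/R)}$.

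## 1 INTRODUCTION

An optimization-based graph layer computes node representations by applying a fixed number of solver updates to a regularized objective (Liu et al., 2021; Yang et al., 2021). LEGO (Anonymous, 2027) unrolls the method of Chambolle and Pock (2011) with learned edge targets and a learned radial potential. Each edge response requires a scalar root, which is approximated by projected Newton steps. These steps can cycle, so their residuals need not decay. We study how much the residuals can change the layer output.

Theorem 1 of Anonymous (2027) compares the implemented output $\widehat U^T$ with the output $U^T_{\rm ex}$ obtained from exact responses. In the notation of Section 2, it states that

$$\|\widehat U^T-U^T_{\rm ex}\|\le\chi\sqrt{\tau\sigma}\sum_{t=1}^T R_t. \tag{1}$$

Its bound on the distance to the variational solution adds an outer truncation term, for which no rate is given.

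Our analysis builds on the hybrid proximal extragradient argument of Solodov and Svaiter (1999) and the suffix averaging of Shamir and Zhang (2013). Related results on inexact splitting measure optimality at a solution (Rasch and Chambolle, 2020; Liu and Hu, 2026), whereas Eq. 1 compares two moving trajectories. We make three contributions:

- We prove a perturbation bound that holds uniformly in depth, with Hölder exponent $2/3$, and construct LEGO layers that attain this exponent.
- We show that residuals accumulate in Euclidean norm and find the optimal constant at every depth when $\tau\le\alpha$.
- We bound truncation and radial error together, and show that the resulting logarithmic factor is necessary.

## 2 METHODOLOGY

### 2.1 Layer Inputs and Reference Objective

Let $K\in\mathbb R^{m\times n}$ be the incidence matrix of a graph. A layer receives an anchor $Z\in\mathbb R^{n\times d}$, targets $M\in\mathbb R^{m\times d}$, and positive weights $W=(w_e)$. Norms of fields are Frobenius norms, and $\|K\|$ is the operator norm. For $\alpha>0$, the reference output is

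$$U_\star=\arg\min_U\ \frac1{2\alpha}\|U-Z\|^2+\sum_e w_e\,g\big(\|(KU-M)_e\|\big). \tag{2}$$

We assume that $\psi=g'$ is continuous and nondecreasing on $[0,\infty)$, with values in $[0,L]$ and $L>0$. This covers total variation, where $\psi\equiv1$, and the learned potential (LP)

$$\psi(s)=b_0+\sum_k a_k\,\mathrm{sigmoid}(\beta_ks+c_k),\qquad b_0,a_k,\beta_k>0,\qquad L=b_0+\sum_ka_k.$$

### 2.2 Finite Primal-Dual Computation

For step sizes $\tau,\sigma>0$, put

$$\gamma=\tau/\alpha,\qquad \chi=(1+\gamma)^{-1},\qquad \lambda_e=w_e/\sigma,\qquad D=L\|W\|/\sigma.$$

From $U^{-1}=U^0=Z$ and $Y^0=0$, the layer computes

$$\begin{aligned}
q_t&=Y^{t-1}/\sigma+K(2U^{t-1}-U^{t-2})-M,\\
Y^t&=\sigma(q_t-S^t),\qquad U^t=\chi\big(U^{t-1}-\tau K^\top Y^t+\gamma Z\big).
\end{aligned} \tag{3}$$

The response $S^t_e$ has the direction of $q_{t,e}$ and a radius $\hat s$ specified next.

### 2.3 Radial Responses and Residuals

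Write $r=\|q_{t,e}\|$. If $r\le\lambda_e\psi(0)$, then $\hat s=0$ and the residual is zero. Otherwise the exact radius is the positive root of $\Gamma_e(s)=s+\lambda_e\psi(s)-r$, and the residual is $|\Gamma_e(\hat s)|$. On this branch, we call $\hat s$ *admissible* if

$$0\le r-\hat s\le\min\{r,\lambda_eL\}. \tag{4}$$

Exact radii are admissible. LEGO starts at $s=r$ and takes $Q=8$ Newton steps, each projected onto $[0,r]$. Such a step replaces $r-s$ by a convex combination of $r-s$ and $\lambda_e\psi(s)$, capped at $r$. The result is therefore admissible for every $Q$ (Anonymous, 2027, Appendix A.3).

Let $R_t$ be the Euclidean norm of the edge residuals at update $t$. Equation 4 implies $R_t\le D$. We write $\widehat U^T$ for the output of an admissible run and define

$$\Delta_T=\frac{\|\widehat U^T-U^T_{\rm ex}\|}{\sqrt{\tau\sigma}},\qquad \rho_T=\Big(\sum_{t=1}^TR_t^2\Big)^{1/2},\qquad H_{T,J}=\sum_{t=T-J+1}^T\frac{R_t^2}{T-t+1}.$$

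## 3 ERROR PROPAGATION IN THE FINITE LAYER

### 3.1 Bounds at Every Depth

**Theorem 1** (Depth-independent perturbation bound)**.** *Assume $\tau\sigma\|K\|^2\le1$. There is a constant $C$, depending only on $\gamma$, such that every admissible run satisfies the following for all $T\ge1$.*

*(a) We have $\Delta_T\le C\rho_T$. If $\tau\le\alpha$, then*

$$\|\widehat U^T-U^T_{\rm ex}\|\le\chi\sqrt{\tau\sigma}\,\sqrt{\frac{1-\chi^{2T}}{1-\chi^2}}\ \Big(\sum_{t=1}^TR_t^2\Big)^{1/2}. \tag{5}$$

*(b) We have $\Delta_T^2\le C\,(D\rho_T/T+H_{T,T})$.*

*(c) For every integer $1\le J\le T$,*

$$\|\widehat U^T-U_\star\|^2\le C\tau\sigma\,\big(D^2/J+H_{T,J}\big). \tag{6}$$

*(d) If $R_t\le R$ for all $t\le T$, where $0<R\le D$, then*

$$\Delta_T^2\le C\min\Big\{TR^2,\ \frac{DR}{\sqrt T}+R^2\Big(1+\log\frac DR\Big)\Big\}. \tag{7}$$

*In particular,*

$$\|\widehat U^T-U^T_{\rm ex}\|\le C\sqrt{\tau\sigma}\;D^{1/3}R^{2/3}. \tag{8}$$

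The proof is in Appendix A. The reference LEGO configuration has $\tau<\alpha=1$, so Eq. 5 applies. For equal nonzero residuals, it is strictly smaller than Eq. 1 at every $T\ge2$ and grows like $\sqrt T$. Equation 8 removes the growth altogether.

Equation 6 involves only the last $J$ residuals. Letting $T\to\infty$ and then $J\to\infty$ shows that $R_t\to0$ implies $\widehat U^T\to U_\star$, with no summability condition.

### 3.2 Optimality of the Bounds

**Theorem 2** (Lower bounds)**.** *Fix $\alpha,\tau,\sigma>0$ and $d=1$. The constants $c,C>0$ below depend only on $\gamma$ and $\tau\sigma$, and all instances satisfy $\tau\sigma\|K\|^2\le1$.*

*(a) Let $\tau\sigma\le1/2$ and $T\ge1$. On a single edge, the supremum of $\Delta_T/\rho_T$ over LP instances and admissible runs is at least*

$$\sqrt{\tau\sigma}\,\|K\|\cdot\chi\sqrt{(1-\chi^{2T})/(1-\chi^2)}.$$

*(b) Let $\tau\sigma\le1/4$, $J\ge1$, and $T\ge17J$. Some LP instance has an admissible run with $\max_{t\le T}R_t\le1$, $D^2=J$, and $\Delta_T^2\ge c\log(J+1)$.*

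*(c) Let $\tau\sigma\le1/4$ and let $Q\ge2$ be even. For every sufficiently large $T$, there is an LP instance of maximum degree three on which $Q$-step projected Newton gives*

$$\max_{t\le T}R_t\le1,\qquad cT^{3/2}\le D\le CT^{3/2},\qquad \Delta_T\ge c\sqrt T.$$

Appendix B gives the constructions. Letting $\tau\sigma\|K\|^2\uparrow1$ in part (a) shows that the constant in Eq. 5 is optimal for every $T$ and every $\gamma\le1$. Part (b) matches Eq. 7 when $T\ge17D^2/R^2$. Since the exact run there is within $C\sqrt{\tau\sigma}$ of $U_\star$, the logarithm is also necessary for the distance to $U_\star$.

Part (c) concerns the implemented routine and covers LEGO's choices $Q=8$ and $\tau\sigma=0.81/(2d_{\max})$. It excludes every depth-independent bound $CD^{1-a}R^a$ with $a>2/3$. It also excludes replacing $\rho_T$ by an $\ell_p$ norm with $p>2$. In this construction, residuals from different updates are stored on different cycles, and all of them reach the nodes at the final update.

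## 4 DISCUSSION AND CONCLUSION

Radial residuals have a bounded effect on the output at every depth. Cycle fields can store them, which makes the optimal dependence Hölder rather than Lipschitz. Our upper bounds use the graph only through Lemma 1. They therefore extend to any matrix $K$ and any convex Lipschitz penalty whose approximate responses satisfy that lemma. Appendix C discusses earlier work, and Appendix D states the limitations.

## A THEORETICAL ANALYSIS

We begin with an energy inequality in which residuals appear squared. We use it to compare two trajectories and to bound the dual objective at the last update. Combining these estimates gives the depth-independent bound. In this appendix, $c,C>0$ depend only on $\gamma$ and may change between occurrences.

### A.1 Notation and the Normalized Recurrence

Set $x_t=(U^t-Z)/\sqrt{\tau\sigma}$, $y_t=Y^t/\sigma$, $A=\sqrt{\tau\sigma}K$, and $b=KZ-M$. Then $x_{-1}=x_0=0$, $y_0=0$, and

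$$q_t=y_{t-1}+A(2x_{t-1}-x_{t-2})+b,\qquad x_t=\chi(x_{t-1}-A^\top y_t). \tag{9}$$

We write $z_t=(x_t,y_t)$ and use $\delta$ for backward differences, as in $\delta x_t=x_t-x_{t-1}$. Bars denote the exact run, so $\Delta_T=\|x_T-\bar x_T\|$. Since $\|A\|\le1$, the matrix $B=I-AA^\top$ is positive semidefinite. Define

$$\|y\|_B^2=\langle y,By\rangle,\qquad N(x,y)=(1+\gamma^2)\|x\|^2+\|y\|_B^2,$$

$$f(S)=\sum_e\lambda_eg(\|S_e\|),\qquad h(y)=f^*(y)-\langle b,y\rangle.$$

The function $\sqrt N$ is a seminorm. For $z'=(x',y')$ and $z=(x,y)$, call $(z',z,s)$ a *step* if

$$A^\top y=x'-(1+\gamma)x,\qquad s=B(y'-y)+Au,\qquad\text{where } u=x+\gamma(x-x'). \tag{10}$$

These relations are linear, so the difference of two steps is a step.

**Lemma 1.** *For $t\ge1$, put $s_t=q_t-y_t-b$. Then $(z_{t-1},z_t,s_t)$ is a step, and there is a field $\xi_t$ such that*

$$s_t\in\partial h(p_t),\qquad p_t=y_t+\xi_t,\qquad\|\xi_t\|=R_t.$$

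*Moreover, $\|y_t\|\le D$ and $\|x_t\|\le D/\gamma$.*

*Proof.* The primal update gives $A^\top y_j=x_{j-1}-(1+\gamma)x_j$ for $j\ge0$. Therefore

$$s_t-B(y_{t-1}-y_t)=A\big(A^\top y_{t-1}-A^\top y_t+2x_{t-1}-x_{t-2}\big)=A(x_t+\gamma\,\delta x_t).$$

This proves the step relations using only Eq. 9.

On the zero branch, $y_{t,e}=q_{t,e}$ is a subgradient of the edge penalty at zero, and we set $\xi_{t,e}=0$. Otherwise set $\xi_{t,e}=\Gamma_e(\hat s)q_{t,e}/r$. Then $p_{t,e}=\lambda_e\psi(\hat s)q_{t,e}/r$ is a subgradient at $S^t_e$, including when $\hat s=0$. Thus $p_t\in\partial f(S^t)$, which is equivalent to $s_t=S^t-b\in\partial h(p_t)$. Equation 4 bounds $y_t$, and $\sum_{j\ge1}\chi^j=1/\gamma$ bounds $x_t$. □

### A.2 An Energy Inequality

**Lemma 2.** *For every step $(z',z,s)$ and every edge field $\xi$,*

$$2\langle s,y+\xi\rangle\le N(z')-N(z)-\tfrac{3\gamma}2\|x\|^2-\|x-x'\|^2+(1+2/\gamma)\|\xi\|^2. \tag{11}$$

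*Proof.* Expanding and discarding $-\|y'-y-\xi\|_B^2$ gives

$$2\langle B(y'-y),y+\xi\rangle\le\|y'\|_B^2-\|y\|_B^2+\|\xi\|_B^2. \tag{12}$$

Equation 10 and Young's inequality give, respectively,

$$\begin{aligned}
2\langle u,A^\top y\rangle&=(1+\gamma^2)(\|x'\|^2-\|x\|^2)-(1+\gamma)^2\|x-x'\|^2-2\gamma\|x\|^2,\\
2\langle u,A^\top\xi\rangle&\le\tfrac\gamma2\|x\|^2+\gamma^2\|x-x'\|^2+(1+2/\gamma)\|A^\top\xi\|^2.
\end{aligned}$$

Add the three relations and use $\|\xi\|_B^2+\|A^\top\xi\|^2=\|\xi\|^2$. □

Apply Lemma 2 to the difference of the implemented and exact steps, with $\xi=\xi_t$. The left side is nonnegative because $\partial h$ is monotone. Summing yields

$$N(z_t-\bar z_t)\le(1+2/\gamma)\rho_t^2,\qquad \|p_t-\bar y_t\|\le C\rho_t. \tag{13}$$

The second estimate follows from the first, because Eq. 10 expresses $A^\top(y_t-\bar y_t)$ through primal differences.

Next put $k_t=N(\delta z_t)$. Apply the lemma to the difference of two consecutive steps, with $\xi=\delta\xi_t$. For $t\ge2$, monotonicity gives

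$$k_t+c\big(\|\delta x_t\|^2+\|\delta x_{t-1}\|^2\big)\le k_{t-1}+C(R_t^2+R_{t-1}^2). \tag{14}$$

### A.3 Proof of Theorem 1(a)

Equation 13 proves $\Delta_T\le C\rho_T$. To obtain the optimal constant, assume $\gamma\le1$. In this subsection only, $x_t,y_t,s_t$ denote differences between the two runs. Define

$$\pi_0=0,\qquad\pi_t=\chi^2(1+\pi_{t-1}),\qquad\theta_t=\frac1{1+(1-\gamma)\pi_{t-1}}.$$

The sequence $\theta_t$ is nonincreasing and lies in $(0,1]$. Put $v=-A^\top y_t$, so that $x_t=\chi(x_{t-1}+v)$ and $u=v+(1-\gamma)x_{t-1}$.

Multiply $\langle s_t,y_t+\xi_t\rangle\ge0$ by $2\theta_t$. Equation 12 and the inequality $2\langle\theta_tu,A^\top\xi_t\rangle\le\|\theta_tu\|^2+\|A^\top\xi_t\|^2$ give

$$\theta_t\|y_t\|_B^2+\|v\|^2-\|v-\theta_tu\|^2\le\theta_t\|y_{t-1}\|_B^2+R_t^2. \tag{15}$$

At $t=1$, this reads $\|y_1\|_B^2+\|x_1\|^2/\pi_1\le R_1^2$. For $t\ge2$, write $\pi=\pi_{t-1}$. We have

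$$v-\theta_tu=\theta_t(1-\gamma)(\pi v-x_{t-1}),\qquad 0\le\theta_t(1-\gamma)\le\frac1{1+\pi}.$$

Hence

$$\|v-\theta_tu\|^2\le\frac{\|\pi v-x_{t-1}\|^2}{\pi(1+\pi)}=\|v\|^2+\frac{\|x_{t-1}\|^2}{\pi_{t-1}}-\frac{\|x_t\|^2}{\pi_t}.$$

By Eq. 15, the quantity $\|x_t\|^2/\pi_t+\theta_t\|y_t\|_B^2$ increases by at most $R_t^2$ at update $t$. Thus $\Delta_T^2\le\pi_T\rho_T^2$. Since $\pi_T=\sum_{j=1}^T\chi^{2j}$, this is Eq. 5. □

### A.4 The Dual Objective at the Last Update

Define

$$\phi(y)=h(y)+\frac{\|A^\top y\|^2}{2\gamma},\qquad x(v)=-\frac{A^\top v}\gamma,\qquad N_t(v)=N\big(x_t-x(v),\,y_t-v\big).$$

Lemma 1 and the identity $A^\top y_t=-\gamma x_t-\delta x_t$ show that

$$G_t:=-B\,\delta y_t+A\big((\gamma-\gamma^{-1})\delta x_t+\gamma^{-1}A^\top\xi_t\big)\in\partial\phi(p_t), \tag{16}$$

$$A^\top(p_t-v)=-\gamma\big(x_t-x(v)\big)-\delta x_t+A^\top\xi_t. \tag{17}$$

**Lemma 3.** *There are $\mu\ge\gamma^{-2}$ and $\Lambda\ge1$, depending only on $\gamma$, such that $\mathcal E_t=\phi(p_t)+\mu k_t$ satisfies, for all $v\in\operatorname{dom}\phi$,*

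$$\mathcal E_t+\tfrac12k_t\le\mathcal E_{t-1}+C(R_t^2+R_{t-1}^2)\qquad(t\ge2), \tag{18}$$

$$\mathcal E_t-\phi(v)\le\tfrac12\big(N_{t-1}(v)-N_t(v)\big)+\tfrac\Lambda2k_t+CR_t^2\qquad(t\ge1). \tag{19}$$

*Proof.* For $t\ge2$, we have $A^\top\delta y_t=\delta x_{t-1}-(1+\gamma)\delta x_t$. Equation 16 and Young's inequality give

$$\begin{aligned}
\phi(p_t)-\phi(p_{t-1})&\le\langle G_t,\delta y_t+\delta\xi_t\rangle\\
&\le-\tfrac12\|\delta y_t\|_B^2+C\big(\|\delta x_t\|^2+\|\delta x_{t-1}\|^2+R_t^2+R_{t-1}^2\big).
\end{aligned}$$

Adding $\mu$ times Eq. 14, with $\mu$ sufficiently large, proves Eq. 18.

Convexity of $h$ and expansion of the quadratic term give

$$2\big(\phi(p_t)-\phi(v)\big)\le2\langle s_t-Ax(v),p_t-v\rangle+\gamma^{-1}\|A^\top(p_t-v)\|^2.$$

By Eq. 17, the last term is at most $\frac{3\gamma}2\|x_t-x(v)\|^2+C(k_t+R_t^2)$. The triple with $z'=z=(x(v),v)$ and $s=Ax(v)$ is a step. Subtract it from $(z_{t-1},z_t,s_t)$ and apply Lemma 2 with $\xi=\xi_t$. The terms in $\|x_t-x(v)\|^2$ cancel, which proves Eq. 19 for sufficiently large $\Lambda$. □

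The next lemma adapts the suffix averaging of Shamir and Zhang (2013). We put extra weight on the last update to absorb the terms $k_t$.

**Lemma 4.** *Let $1\le J\le T$ and $i=T-J+1$. For all $v\in\operatorname{dom}\phi$,*

$$\mathcal E_T-\phi(v)\le C\Big(\frac{N_{i-1}(v)+k_i}J+H_{T,J}\Big). \tag{20}$$

*Proof.* Fix $1\le j\le T$. Sum Eq. 19 over $j<t\le T$, and bound the sum of the $k_t$ by Eq. 18:

$$\sum_{t=j+1}^T\big(\mathcal E_t-\phi(v)\big)+\Lambda(\mathcal E_T-\mathcal E_j)\le\tfrac12N_j(v)+C\sum_{t=j}^TR_t^2. \tag{21}$$

Define

$$\ell_j=T-j+1+\Lambda,\qquad \mathcal M_j=\frac1{\ell_j}\Big(\sum_{t=j}^T\mathcal E_t+\Lambda\mathcal E_T\Big),$$

so that $\mathcal M_T=\mathcal E_T$.

For $j<T$, take $v=p_j$ in Eq. 21. Its left side equals $\ell_{j+1}(\mathcal M_{j+1}-\mathcal E_j)+(T-j)\mu k_j$. Equation 17 gives $\frac12N_j(p_j)\le\gamma^{-2}k_j+CR_j^2$. Since $\mu\ge\gamma^{-2}$,

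$$\mathcal M_{j+1}-\mathcal M_j=\frac{\mathcal M_{j+1}-\mathcal E_j}{\ell_j}\le C\Big(\frac1{\ell_{j+1}}-\frac1{\ell_j}\Big)\sum_{t=j}^TR_t^2.$$

After summation over $i\le j<T$, the coefficient of $R_t^2$ is at most $C/(T-t+\Lambda)$. Thus $\mathcal E_T-\mathcal M_i\le CH_{T,J}$.

For the given $v$, add Eq. 21 at $j=i$ to $1+\Lambda$ times Eq. 19 at $t=i$. The result is

$$\ell_i\big(\mathcal M_i-\phi(v)\big)\le C\Big(N_{i-1}(v)+k_i+\sum_{t=i}^TR_t^2\Big).$$

Finally, use $\ell_i\ge J$ and $J^{-1}\sum_{t=i}^TR_t^2\le H_{T,J}$. □

### A.5 Proof of Theorem 1(b)–(d)

If $G\in\partial\phi(v)$, convexity of $h$ gives

$$\phi(p_T)\ge\phi(v)+\langle G,p_T-v\rangle+\frac{\|A^\top(p_T-v)\|^2}{2\gamma}.$$

Together with Eq. 17, this converts objective bounds into output bounds:

$$c\,\|x_T-x(v)\|^2\le\mathcal E_T-\phi(v)+\|G\|\,\|p_T-v\|+R_T^2. \tag{22}$$

**Distance to the solution.** The normalized solution $x_\star$ minimizes $\frac\gamma2\|x\|^2+f(Ax+b)$. Hence $x_\star=x(y_\star)$ for some $y_\star\in\partial f(Ax_\star+b)$. It follows that $\|y_\star\|\le D$ and $0\in\partial\phi(y_\star)$. Lemma 1 bounds $N_{i-1}(y_\star)+k_i$ by $CD^2$, so Lemma 4 gives

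$$0\le\mathcal E_T-\phi(y_\star)\le C(D^2/J+H_{T,J}). \tag{23}$$

Equation 22 with $v=y_\star$ and $G=0$ proves part (c).

**Speed of the exact run.** By Eq. 14, $\bar k_t$ is nonincreasing. For $t\ge2$ and $j=\lfloor t/2\rfloor$, Eqs. 18 and 23 give

$$\tfrac12(t-j)\bar k_t\le\bar{\mathcal E}_j-\phi(y_\star)\le CD^2/j.$$

Lemma 1 covers $t=1$. Using Eq. 16, we obtain

$$\sqrt{\bar k_t}+\|\bar G_t\|\le CD/t\qquad(t\ge1). \tag{24}$$

**Comparison over a short window.** Write $\rho=\rho_T$ and $V=D/T$. If $\rho\le V$, part (a) gives $\Delta_T^2\le CV\rho$. Otherwise choose

$$J=\min\{\lceil\rho/V\rceil,\lceil T/2\rceil\},\qquad i=T-J+1>T/2,\qquad v=\bar y_T.$$

In the seminorm $\sqrt N$, the two runs stay within $C\rho$ of each other by Eq. 13. The exact run moves by at most $CV$ at each update $t\ge i$. Also $\bar x_T-x(v)=-\delta\bar x_T/\gamma$ has norm at most $CV$. The triangle inequality therefore gives

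$$\sqrt{N_{i-1}(v)}+\sqrt{k_i}\le C(\rho+JV).$$

Our choice of $J$ ensures $JV^2\le2V\rho$ and

$$\rho^2/J\le V\rho+2\rho^2/T\le V\rho+2H_{T,T}.$$

Lemma 4 now yields $\mathcal E_T-\phi(v)\le C(V\rho+H_{T,T})$.

Apply Eq. 22 with $G=\bar G_T$. Equations 13 and 24 bound its product term by $CV\rho$. Since $\|\bar x_T-x(v)\|^2\le CV^2\le CV\rho$, part (b) follows.

**Uniformity in depth.** Put $X=D/R\ge1$. Part (a) gives $\Delta_T^2\le CTR^2$. If $T\le X^2$, part (b) gives the second bound in Eq. 7, because $H_{T,T}\le R^2(1+\log T)$. If $T>X^2$, apply part (c) to both runs with $J=\lceil X^2\rceil$. This gives $\Delta_T^2\le CR^2(1+\log X)$ and completes Eq. 7.

Use the first bound in Eq. 7 for $T\le X^{2/3}$ and the second otherwise. In each case $\Delta_T^2\le CR^2X^{2/3}$, which is Eq. 8. □

## B LOWER-BOUND CONSTRUCTIONS

We specify instances through $b$ and $\lambda$, taking $Z=0$, $M=-b$, and $W=\sigma\lambda$. Constants may now depend on $\gamma$ and $\tau\sigma$.

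### B.1 Proof of Theorem 2(a) and (b)

We first use $\psi\equiv1$. For a positive input, the exact response is then $y_{t,e}=\min\{q_{t,e},\lambda_e\}$.

**A single edge.** Take $\lambda=1$ and $b=2+3/\gamma$. While the dual values lie in $[0,1]$, every input is at least $2$. The exact run has $\bar y_t=1$ for $t\ge1$. The admissible choice $y_t=1-\chi^{T-t}$ has $R_t=\chi^{T-t}$, and

$$\Delta_T=\|A\|\sum_{t=1}^T\chi^{T-t+1}R_t=\|A\|\chi\rho_T^2,\qquad\rho_T^2=\frac{1-\chi^{2T}}{1-\chi^2}.$$

This gives the ratio in part (a).

**A family of paths.** On a consistently oriented path with $l$ edges, $AA^\top$ has a positive unit eigenvector $v$ with eigenvalue $\kappa^2=4\tau\sigma\sin^2(\pi/(2l+2))$. For $1\le i\le J$, take the least $l$ with $\kappa^2\le\gamma/(48i)$. Minimality gives $\kappa^2\ge c/i$. Set $\lambda=v$ and $b=v/(8i)$.

Suppose $y_j=\theta_jv$ with $\theta_j\in[0,1]$ for $j<t$. Equation 9 gives $q_t=(\theta_{t-1}+\iota_t)v$, where

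$$\Big|\iota_t-\frac1{8i}\Big|\le\frac{3\kappa^2}\gamma\le\frac1{16i}.$$

An exact response sets $\theta_t=\min\{1,\theta_{t-1}+\iota_t\}$. Thus $\bar\theta_t=1$ for $t\ge16i$.

In the perturbed run, use exact responses except at $t=T-i+1>16i$, where we return $\hat s=r$ on every edge. This has residual norm one and resets $\theta_t$ to zero. Afterwards $\theta_t\le1/2$ through update $T$. Therefore

$$\|x_T-\bar x_T\|=\kappa\sum_{t=T-i+1}^T\chi^{T-t+1}(1-\theta_t)\ge\chi\kappa/2.$$

The disjoint union of the $J$ paths has $\|K\|^2\le4$ and $D^2=J$. Its resets occur at distinct updates, so $R_t\le1$ and $\Delta_T^2\ge c\sum_{i\le J}1/i$.

**Passage to LP.** Replace $\psi$ by $1-\varepsilon+\varepsilon\,\mathrm{sigmoid}(s)$, which still has $L=1$. The prescribed inexact responses remain admissible, and the path residuals remain at most one. Exact responses converge uniformly as $\varepsilon\downarrow0$. The finite runs and their residuals therefore converge, proving both statements. □

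### B.2 Proof of Theorem 2(c)

**The Newton response.** We use a steep sigmoid, following the two-cycle example of Anonymous (2027, Appendix B.2). For $0<\varepsilon<1/2$, let

$$\psi(s)=1-\varepsilon+\varepsilon\,\mathrm{sigmoid}(\beta s-\sqrt\beta),\qquad L=1.$$

As $\beta\to\infty$, $(\psi(0),\psi'(0))\to(1-\varepsilon,0)$. Also $(\psi,\psi')\to(1,0)$ uniformly on every $[s_0,\infty)$ with $s_0>0$. For an input $r>0$, the exact dual response tends uniformly to $\min\{r,\lambda_e\}$.

Call $[(1-\varepsilon)\lambda_e,\lambda_e]$ the *window* of edge $e$. Projected Newton has three limiting behaviors.

- Below the window, the zero branch applies and the dual response is $r$.
- Above it, every iterate after the initial one tends to $r-\lambda_e$. The dual response tends to $\lambda_e$ and the residual to zero.
- In its interior, the iterates alternate between $0$ and values tending to $r-(1-\varepsilon)\lambda_e$. Since $Q$ is even, the dual response tends to $(1-\varepsilon)\lambda_e$ and the residual to $\varepsilon\lambda_e$.

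These limits are locally uniform away from the window endpoints. We first construct runs for the limiting rules.

**A graph with two cycles.** Take nodes $\mathsf a,\mathsf b,\mathsf c,\mathsf d$ and number the oriented edges

$$(\mathsf b,\mathsf a),\quad(\mathsf a,\mathsf c),\quad(\mathsf c,\mathsf b),\quad(\mathsf a,\mathsf d),\quad(\mathsf d,\mathsf b)$$

from 1 to 5. Here $\|K\|^2=4$, and $\ker A^\top$ is spanned by

$$b^\circ=(4,2,2,2,2),\qquad\zeta=(0,-1,-1,1,1).$$

The *pinned recurrence* is Eq. 9 with $y_{t,1}$ held constant and $y_{t,e}=q_{t,e}$ for $e\ne1$. It is *homogeneous* if this constant and $b$ are zero.

In the homogeneous case, $\langle s_t,y_t\rangle=0$. Lemma 2 then shows that $N(z_t)$ is nonincreasing and $x_t\to0$. Hence $A^\top y_t\to0$. The number $\langle\zeta,y_t\rangle$ is conserved, and the kernel vectors with zero first entry are the multiples of $\zeta$. Consequently,

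$$x_t\to0,\qquad y_t,\,q_t\to\tfrac14\langle\zeta,y_{\rm initial}\rangle\,\zeta. \tag{25}$$

**A model trajectory.** For integers $j\le0$, set $x^\circ_j=0$ and $y^\circ_j=q^\circ_j=jb^\circ$. For $j\ge1$, use the pinned recurrence with $b=b^\circ$ and $y^\circ_{j,1}=2$. By induction, $x^\circ_j$ is a multiple of $(1,-1,0,0)$, and the last four entries of $y^\circ_j$ share a value $\eta_j$. We have $\eta_j=2j$ for $j\le1$.

For $j\ge2$, the increments obey the homogeneous pinned recurrence. They start from $\delta y^\circ_1=(2,2,2,2,2)$ and $\delta x^\circ_1=-\chi A^\top\delta y^\circ_1$, so $N(\delta z^\circ_1)\le20$. Thus, for $j\ge2$,

$$2(\delta\eta_j)^2\le(4-8\tau\sigma)(\delta\eta_j)^2=\|\delta y^\circ_j\|_B^2\le20.$$

Equation 25 also gives $\delta\eta_j\to0$. Summing Eq. 9 over edges 1, 2, and 3 gives $q^\circ_{j,1}=y^\circ_{j-1,1}+8-2\delta\eta_j$, and hence

$$3\le q^\circ_{j,1}\le17\qquad(j\ge1). \tag{26}$$

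Fix $\nu\in(0,1)$ such that the numbers $\eta_j-\nu j$, $j\in\mathbb Z$, are distinct. This excludes only countably many values of $\nu$. The sequence tends to $-\infty$ in both directions. It therefore has a unique maximizer $j_*\ge1$, whose value exceeds all others by a fixed positive gap.

**Delay and weights.** For an integer $t_0\in[T/2,2T/3]$, put $t_*=t_0+j_*$ and $b=b^\circ+\nu\zeta$. Define the reference trajectory

$$\tilde x_t=x^\circ_{t-t_0},\qquad\tilde y_t=y^\circ_{t-t_0}+t_0b^\circ+t\nu\zeta,\qquad\tilde q_t=q^\circ_{t-t_0}+t_0b^\circ+t\nu\zeta.$$

It satisfies Eq. 9 with zero initial state. Since $\eta_j=o(j)$ as $j\to\infty$, all its inputs for $1\le t\le T$ lie in $[1,3T]$ when $T$ is large.

Let $\varepsilon=\omega/T$, where $\omega\in(0,1/4)$ is a small constant fixed below. Choose

$$\lambda_1=4t_0+2,\qquad\lambda_2=\frac{\tilde q_{t_*,2}}{1-\varepsilon/2},\qquad\lambda_4=\tilde q_{T,4}-\frac\nu2,\qquad\lambda_3=\lambda_5=4T.$$

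These weights lie in $[T/2,4T]$. For large $T$, uniformly in $t_0$, the reference inputs have the following positions.

- Edge 1 is at least $2$ below $\lambda_1$ for $t\le t_0$. It is at least $1$ above $\lambda_1$ afterwards, by Eq. 26.
- Edge 2 is at the midpoint of its window at $t_*$. At all other updates, it is below $\lambda_2$ by at least the fixed gap.
- Edge 4 is $\nu/2$ above $\lambda_4$ at $T$ and at least $\nu/4$ below it earlier. This holds because the increments of $\eta_j+\nu j$ tend to $\nu$.
- Edges 3 and 5 are always at least $T$ below their weights.

The limiting exact run therefore follows the reference through update $T-1$ and has input $\tilde q_T$.

**Storage and release.** Every window has width at most $4\omega$. For small $\omega$, the limiting Newton run agrees with the exact run before $t_*$. At $t_*$, it lowers the dual value on edge 2 by

$$\theta=\varepsilon\lambda_2/2\in[\omega/4,\,2\omega]$$

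and incurs residual $2\theta<1$.

As long as both runs subsequently use the same branches, their difference before $T$ is $\theta$ times one fixed solution of the homogeneous pinned recurrence. That solution starts from dual value $-\mathbf e_2$, where $\mathbf e_e$ is an edge coordinate vector. By Eq. 25, it is bounded, its primal part tends to zero, and its input tends to $\zeta/4$.

The input differences are thus at most $C\omega$. Choose $\omega$ small compared with the fixed margins above, independently of $T$ and $t_0$. Induction shows that the inputs remain positive and the branches agree for $t_*<t\le T$. No further residual occurs, and no input meets a window endpoint.

At update $T$, both runs clip edges 1 and 4. Since $T-t_*\to\infty$ uniformly in $t_0$,

$$y_T-\bar y_T=\frac\theta4\big(\zeta-\mathbf e_4+o(1)\big),\qquad x_T-\bar x_T=\frac\theta4\big(\chi A^\top\mathbf e_4+o(1)\big).$$

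As $\|A^\top\mathbf e_4\|=\sqrt{2\tau\sigma}$, the primal difference is bounded below by a positive constant.

**Disjoint union.** Take one copy of the graph for each integer $t_0\in[T/2,2T/3]$. The copies share the same potential, and their residuals occur at distinct updates. The limiting runs satisfy $\max_{t\le T}R_t\le4\omega<1$ and $\Delta_T^2\ge cT$, while $cT^3\le D^2\le CT^3$.

For fixed $T$, only finitely many responses are evaluated, all away from the window endpoints. By locally uniform convergence, a sufficiently large finite $\beta$ gives $\max_{t\le T}R_t\le1$ and $\Delta_T^2\ge cT/2$. □

## C RELATED WORK

### C.1 Inexact Proximal and Primal-Dual Methods

The layer, the residuals $R_t$, and Eq. 1 are due to Anonymous (2027). That paper also shows that cycle fields can remain invisible until edge responses become heterogeneous. Appendix B.2 uses this effect to store numerical errors.

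Squared error terms arise when an approximate proximal point is followed by an extragradient correction (Solodov and Svaiter, 1999; Han and He, 2001). Alves et al. (2024) apply this principle to Chambolle-Pock under relative error tests. Equation 12 uses the same mechanism. Here the existing dual update supplies the correction, and the quadratic anchor absorbs the remaining coupling error.

Rasch and Chambolle (2020) bound ergodic gaps for inexact primal-dual methods, measuring dual errors through approximate subdifferentials. Prakhya and Wang (2026) use that error model with tolerances tied to consecutive iterates. Lauga and Vaiter (2026) treat nonsummable proximal errors for several splitting methods with a strongly convex term. These works concern convergence to exact or approximate solutions. We are not aware of an earlier depth-independent trajectory bound with the optimal exponent in Eq. 8.

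### C.2 Last-Iterate Bounds

Liu and Hu (2026, Corollary 6) give a sharp Douglas–Rachford estimate under arbitrary additive state errors. Each error is weighted by the inverse square root of the remaining depth, and the weighted errors are added. Equation 6 combines comparable weights in Euclidean norm, using the additional structure in Lemma 1.

Harmonic weights also occur in the stochastic gradient analysis of Shamir and Zhang (2013), where Harvey et al. (2019) showed the logarithm to be necessary. Equation 24 is an analogue of the classical speed estimate for convex gradient flows (Brezis, 1973) and of residual rates for splitting with a smooth term (Davis and Yin, 2017). We use it only as an intermediate step.

## D LIMITATIONS

**Scope of optimality.** Theorem 2(c) uses projected Newton with even depth, whereas parts (a) and (b) use other admissible responses. We do not prove that the term $DR/\sqrt T$ in Eq. 7 is optimal throughout $(D/R)^{2/3}\ll T\ll(D/R)^2$. The graphs in parts (b) and (c) grow with $D/R$, so a fixed graph may admit a better bound. Equation 1 can be smaller than Eq. 5 when the residuals are concentrated in a few updates, and one may take the minimum of the two.

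**Computational setting.** The results assume exact arithmetic and fixed layer inputs. Except in Eq. 5, the constants are not optimized and may grow as $\tau/\alpha\to0$. The constructions describe worst-case inputs, and we do not claim that training produces them.
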